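# A locking-free weak Galerkin method for linear poroelasticity with traction boundary conditions, stable on every simplicial mesh and for every polynomial degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a weak Galerkin discretization of Biot's equations with mixed displacement–traction boundary conditions and elementwise constant coefficients. The weak Galerkin displacement is coupled to a continuous field that supplies its rotation. On every conforming simplicial mesh and for every polynomial degree, the scheme satisfies Korn's inequality and the inf-sup condition with the constants of the continuous problem, up to numerical factors. Its energy error is bounded by best approximation errors of the solution and its time increments. The constants in this bound are explicit and depend only on the dimension. They do not depend on the mesh, the degree, the domain, the time steps, or the sizes and jumps of the five material coefficients. Optimal rates follow in two and three dimensions for piecewise smooth solutions under the maximum angle condition. Block preconditioned MINRES and GMRES converge at rates that depend only on the domain, its clamped part, and the contrast in the shear modulus. Finally, for constant shear modulus and sufficiently fine quasi-uniform meshes in two and three dimensions, we show that the lowest-order scheme needs no additional unknowns. A term on the traction boundary, with a sufficiently large penalty, makes the vector Laplacian weak Galerkin scheme coercive and locking-free. This answers a question of Huang and Wang.

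**Keywords:** Poroelasticity, Weak Galerkin method, Locking-free, Korn's inequality, Anisotropic meshes, Schur complement preconditioning

**Mathematics Subject Classification (2020):** 65N30, 65M15, 65F08, 74F10

## 1 Introduction

We study the discretization and iterative solution of Biot's equations

$$
-\nabla\cdot\sigma=f,\qquad \partial_t(\alpha\nabla\cdot u+c_0p)-\nabla\cdot(\kappa\nabla p)=s\qquad\text{in }\Omega\times(0,T],\tag{1.1}
$$

where

$$
\sigma=2\mu\varepsilon(u)-\xi I,\qquad \xi=\alpha p-\lambda\nabla\cdot u .\tag{1.2}
$$

Here $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded connected Lipschitz polytope, $u$ is the displacement, and $\varepsilon(u)$ is its symmetric gradient. Further, $p$ is the fluid pressure, $\xi$ the total pressure, and $\sigma$ the total stress. The Lamé coefficients $\mu,\lambda>0$, the permeability $\kappa>0$, the Biot–Willis coefficient $\alpha\ge0$, and the storage coefficient $c_0\ge0$ are piecewise constant. The boundary conditions are

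$$
u=0\ \text{on }\Gamma_{uD},\quad \sigma\mathbf n=t_N\ \text{on }\Gamma_{uN},\qquad p=0\ \text{on }\Gamma_{pD},\quad \kappa\nabla p\cdot\mathbf n=p_N\ \text{on }\Gamma_{pN},\tag{1.3}
$$

and the initial state $(u^0,p^0)$ satisfies the momentum equation. We assume that $|\Gamma_{uD}|>0$, and that $|\Gamma_{pD}|>0$ or $c_0\not\equiv0$. Following Huang and Wang [1], we speak of the *pure DBC scenario* if $|\Gamma_{uN}|=0$ and of the *mixed BC scenario* otherwise.

This distinction matters for the weak Galerkin (WG) scheme studied in [2], which writes the elastic energy as $\mu\|\nabla u\|^2+(\lambda+\mu)\|\nabla\cdot u\|^2$. For constant $\mu$ this is the correct energy in the pure DBC scenario, and it leads to solvers built from scalar Laplacians. In the mixed BC scenario it misses a boundary term. Huang and Wang [1] left open whether the WG discretization is locking-free and optimally convergent in that scenario, and they turned to Bernardi–Raugel elements [3] for their spinal cord simulation. Their analysis assumes quasi-uniform meshes and constant coefficients. The spinal cord, however, has a thin stiff membrane, which gives large jumps and invites stretched elements.

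The difficulty is that Korn's inequality and the inf-sup condition are needed together. Conforming elements inherit the first. For them, the second holds on certain structured anisotropic meshes [4, 5], but fails on corner patches [6]. The Crouzeix–Raviart element satisfies the inf-sup condition on every mesh [7], but not Korn's inequality [8]. The known repairs project the rotation [8], penalize jumps [9, 10], or change the spaces [11, 12], and they are analyzed on shape-regular meshes. The same is true of the parameter-robust methods for (1.1) in [13, 14].

In this work we add to the WG displacement a continuous *companion*, which is determined by the scheme itself. The method is assembled element by element, has no parameter to tune, and produces a locally equilibrated stress. We prove the following.

1. On every conforming simplicial mesh and for every degree, the discrete Korn and inf-sup constants are controlled by the continuous ones (Lemma 2.1). One family of right-triangle meshes shows that neither conforming elements of fixed degree nor local stabilizations bounded by the gradient can achieve this (Proposition 2.1).
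2. The energy error of the fully discrete scheme is bounded by best approximation errors, with constants that depend only on $d$ (Proposition 3.1). This is the main result. Convergence rates require in addition that the mesh approximate the solution, as it does for piecewise smooth solutions under the maximum angle condition.
3. For $d=2,3$, constant $\mu$, and sufficiently fine quasi-uniform meshes, the lowest-order scheme of [2] becomes locking-free and first-order accurate in the mixed BC scenario once a term on $\Gamma_{uN}$, with a sufficiently large penalty, is added (Proposition 4.1).
4. Block preconditioned MINRES and GMRES converge at rates determined by $d$ and the continuous Korn and inf-sup constants (Proposition 5.1). These two constants depend on the contrast in $\mu$, but on no other coefficient.

The closest earlier result that we know on arbitrary meshes is the least-squares method of Cai and Starke for elasticity [15]. It is coercive on any conforming subspace, uniformly in $\lambda$, but its error constant involves the continuous Korn and inf-sup constants. Our energy bound involves neither, and it covers the time-dependent Biot problem. Several ingredients have earlier sources. Replacing the broken rotation by a better behaved one is Falk's idea [8]. Penalizing the distance to a conforming field appears in recovered finite element methods [16]. Pairing a conforming displacement with an equilibrated stress goes back to Prager and Synge [17]. Surface corrections of the Laplacian form were used for conforming Stokes elements in [18].

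Section 2 presents the scheme and its stability. Section 3 contains the error analysis on arbitrary meshes, and Section 4 treats the boundary correction. Section 5 analyzes the iterative solvers, and Section 6 gives conclusions.

## 2 Discretization for poroelasticity

In this section we define the scheme and establish its stability.

Let $\mathcal T_h$ be any conforming simplicial mesh such that the coefficients are constant on each element and the boundary parts in (1.3) are unions of facets. Fix any $k\ge0$. For a weight $c$ write $\|\phi\|_c^2=(c\phi,\phi)$. We abbreviate the norms with weights $2\mu$ and $1/(2\mu)$ by $\|\cdot\|_+$ and $\|\cdot\|_-$. Let $H^1_D$ be the space of $H^1$ vector fields vanishing on $\Gamma_{uD}$.

The WG space [19] is

$$
W_h=\{q=\{q^\circ,q^\partial\}:\ q^\circ|_K\in P_k(K)\ \text{on each element},\ \ q^\partial|_e\in P_k(e)\ \text{on each facet}\}.
$$

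Let $W_h^0\subset W_h$ and $V_h^0\subset W_h^d$ be the subspaces whose facet values vanish on $\Gamma_{pD}$ and $\Gamma_{uD}$, respectively. Let $Y_h\subset H^1_D$ consist of the continuous piecewise polynomials of degree $k+1$.

Let $RT_k$ be the broken space of fields that lie in $P_k(K)^d+xP_k(K)$ on each element. The weak gradient $\nabla_wq\in RT_k$ is defined by

$$
(\nabla_wq,\psi)_K=(q^\partial,\psi\cdot\mathbf n)_{\partial K}-(q^\circ,\nabla\cdot\psi)_K\qquad\forall\psi\in RT_k .\tag{2.1}
$$

It acts on vectors row by row. Integrating (2.1) by parts and using the Raviart–Thomas degrees of freedom shows that $\nabla_wq=0$ only for constant $q$.

Denote by $\pi$ the $L^2$ projection onto polynomials of degree $k$ on each element or facet, and by $\Pi$ the $L^2$ projection onto $RT_k$. Set $\nabla_w\cdot v=\pi\operatorname{tr}\nabla_wv$ and $Q_hq=\{\pi q,\pi(q|_e)\}$. For $H^1$ functions, (2.1) gives

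$$
\nabla_wQ_hq=\Pi\nabla q,\qquad \nabla_w\cdot Q_hv=\pi\nabla\cdot v .\tag{2.2}
$$

A discrete displacement is a pair $V=(v,z)\in V_h^0\times Y_h$, and $z$ is called the companion. Define

$$
Z(V)=\nabla_wv-\nabla z,\qquad E(V)=\varepsilon(z)+Z(V)=\nabla_wv-\tfrac12(\nabla z-\nabla z^T).\tag{2.3}
$$

Thus the discrete strain $E(V)$ is the weak gradient of $v$ minus the rotation of $z$. For $U=(u,y)$ and $V=(v,z)$ put

$$
\begin{aligned}
a(U,V)&=(2\mu E(U),E(V))+(2\mu Z(U),Z(V)),\\
a_\lambda(U,V)&=a(U,V)+(\lambda\nabla_w\cdot u,\nabla_w\cdot v),\\
\ell(V)&=(f,z)+(t_N,z)_{\Gamma_{uN}}+(\pi f,v^\circ-z)+(\pi t_N,v^\partial-z)_{\Gamma_{uN}} .
\end{aligned}\tag{2.4}
$$

The WG block of $a$ is $(4\mu\nabla_wu,\nabla_wv)$, a componentwise Laplacian.

Take any partition $0=t_0<t_1<\dots$ of $[0,T]$, with steps $\Delta t_n$. A superscript $n$ denotes the value at $t_n$, and a bar denotes the average over $(t_{n-1},t_n)$. The scheme seeks $U_h^n=(u_h^n,y_h^n)\in V_h^0\times Y_h$ and $p_h^n\in W_h^0$ such that, for all $V$ and $q$ in these spaces,

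$$
\begin{aligned}
a_\lambda(U_h^n,V)-(\alpha p_h^{\circ,n},\nabla_w\cdot v)&=\ell^n(V),\\
(m_h^n-m_h^{n-1},q^\circ)+\Delta t_n(\kappa\nabla_wp_h^n,\nabla_wq)&=\Delta t_n\big[(\bar s^n,q^\circ)+(\bar p_N^n,q^\partial)_{\Gamma_{pN}}\big].
\end{aligned}\tag{2.5}
$$

Here $m_h^n=\alpha\nabla_w\cdot u_h^n+c_0p_h^{\circ,n}$. We start from $p_h^{\circ,0}=\pi p^0$ and obtain $U_h^0$ from the first equation.

Write $|\zeta|_*=\|\zeta\|_-$ in the mixed BC scenario and $|\zeta|_*=\min_{c\in\mathbb R}\|\zeta-c\|_-$ in the pure DBC scenario. Let $C_K\ge1$ and $\beta>0$ be the constants in the continuous inequalities

$$
\|\nabla v\|_+\le C_K\|\varepsilon(v)\|_+\quad\forall v\in H^1_D,\qquad
\sup_{v\in H^1_D}\frac{(\nabla\cdot v,\zeta)}{\|\nabla v\|_+}\ge\beta|\zeta|_*\quad\forall\zeta\in L^2(\Omega).\tag{2.6}
$$

Both $C_K$ and $1/\beta$ are bounded in terms of $\Omega$, $\Gamma_{uD}$ and $\max\mu/\min\mu$.

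**Lemma 2.1.** *Let $N(V)=\|\nabla_wv\|_+^2+\|\nabla z\|_+^2$. For all $V\in V_h^0\times Y_h$ and all piecewise polynomials $\zeta$ of degree $k$,*

$$
\frac{N(V)}{8C_K^2}\le a(V,V)\le4N(V),\tag{2.7}
$$

$$
\frac{\beta^2}{2}|\zeta|_*^2\le\sup_{V\ne0}\frac{(\nabla_w\cdot v,\zeta)^2}{a(V,V)}\le d\,|\zeta|_*^2 .\tag{2.8}
$$

*Proof.* Since $\varepsilon(z)=E(V)-Z(V)$, Korn's inequality gives $\|\nabla z\|_+^2\le2C_K^2a(V,V)$. Therefore

$$
\|\nabla_wv\|_+^2\le2\|Z(V)\|_+^2+2\|\nabla z\|_+^2\le(2+4C_K^2)\,a(V,V).
$$

Adding these gives the lower bound in (2.7). The upper bound holds because $\|E(V)\|_+^2$ and $\|Z(V)\|_+^2$ are each at most $2N(V)$.

For $\phi\in H^1_D$ take $V=(Q_h\phi,0)$. By (2.2), $(\nabla_w\cdot Q_h\phi,\zeta)=(\nabla\cdot\phi,\zeta)$ and $a(V,V)=2\|\Pi\nabla\phi\|_+^2\le2\|\nabla\phi\|_+^2$. This proves the lower bound in (2.8). For the upper bound,

$$
(\nabla_w\cdot v,\zeta)=(\operatorname{tr}E(V),\zeta)\le\sqrt d\,\|E(V)\|_+\|\zeta\|_- .
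$$

In the pure DBC scenario we may first subtract a constant from $\zeta$, because $(\nabla_w\cdot v,1)=0$. ∎

For a stress $\sigma$ with $f=-\nabla\cdot\sigma$ and $t_N=\sigma\mathbf n|_{\Gamma_{uN}}$ in $L^2$, let $\Sigma_h(\sigma)$ be the set of matrix fields $\tau$ with rows in $RT_k\cap H(\operatorname{div})$ such that $-\nabla\cdot\tau=\pi f$ and $\tau\mathbf n=\pi t_N$ on $\Gamma_{uN}$. By (2.1), a field with rows in $RT_k$ belongs to $\Sigma_h(\sigma)$ exactly when

$$
(\tau,\nabla_wv)=(f,v^\circ)+(t_N,v^\partial)_{\Gamma_{uN}}\qquad\forall v\in V_h^0 .\tag{2.9}
$$

**Lemma 2.2.** *The scheme (2.5) has a unique solution. At each time level, set*

$$
\xi_h=\alpha p_h^\circ-\lambda\nabla_w\cdot u_h,\qquad \sigma_h=2\mu\big(E(U_h)+Z(U_h)\big)-\xi_hI .
$$

*Then $\sigma_h\in\Sigma_h(\sigma)$.*

*Proof.* Testing the homogeneous system with $(U_h,p_h)$ gives $a_\lambda(U_h,U_h)+\|p_h^\circ\|_{c_0}^2+\Delta t_n\|\nabla_wp_h\|_\kappa^2=0$. By (2.7) and our assumptions on the boundary conditions, $U_h=0$ and $p_h=0$. The rows of $\sigma_h$ lie in $RT_k$, and the first equation of (2.5) with $z=0$ is (2.9). ∎

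Eliminating the companion from (2.5) would leave a nonlocal stabilization of $u_h$. The next result explains why the usual alternatives do not give Lemma 2.1.

Let $\Omega=(-1,1)^2$ and $2\mu=1$. For an integer $L\ge2$, form the tensor grid whose coordinates in both directions are $\pm1$ and $j/L^2$, $|j|\le L$. Cut each rectangle into two right triangles. Part (i) below is the known corner patch effect [6], proved here for the same meshes as part (ii).

**Proposition 2.1.** *On these meshes the following hold.*

*(i) For continuous piecewise polynomial displacements of degree at most $r$ and piecewise constant pressures, the inf-sup constant is at most $C_rL^{-1/2}$.*

*(ii) Let $k=0$, and let $\omega_K$ consist of $m$ layers of elements around $K$. Suppose an energy $\sum_Ka_K(v)$ satisfies*

$$
a_K(v)\le M\min_{W=-W^T}\|\nabla_wv-W\|_{L^2(\omega_K)}^2,
$$

*where $W$ ranges over constant matrices. Then some nonzero $v\in V_h^0$ satisfies $\sum_Ka_K(v)\le C_mML^{-1}\|\nabla_wv\|^2$.*

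*Proof.* Let $S=[-1/L,1/L]^2$. Its boundary consists of $8L$ edges of length $L^{-2}$. Each is the short side of a needle-shaped triangle outside $S$, whose area lies between $L^{-2}/4$ and $L^{-2}/2$.

(i) On each needle, $\|\nabla v\|_{L^\infty(K)}\le C_rL\|\nabla v\|_{L^2(K)}$. Summing over the $8L$ edges bounds the oscillation of $v$ on $\partial S$ by $C_rL^{-1/2}\|\nabla v\|$. Hence

$$
\Big|\int_S\nabla\cdot v\Big|=\Big|\int_{\partial S}v\cdot\mathbf n\Big|\le C_rL^{-3/2}\|\nabla v\|.
$$

The indicator function of $S$ has $|1_S|_*\ge1/L$, and (i) follows.

(ii) On the elements and edges in $S$ let $v=Q_h(-x_2,x_1)$. Set all other edge values to zero. On the other elements let $v^\circ$ be the mean of the three edge values, which makes $\nabla_wv$ constant on each of them.

In $S$ the weak gradient is a constant skew matrix, and $\|\nabla_wv\|_{L^2(S)}^2=8L^{-2}$. Outside $S$ it vanishes except on the needles, where $|\nabla_wv|=|e|\,|v^\partial|/|K|\le C/L$. The needles thus contribute at most $CL^{-3}$ to $\|\nabla_wv\|^2$.

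If $\omega_K\subset S$, the minimum in the hypothesis is zero. For every other patch take $W=0$. Such patches meet $S$ only in a frame of area $C_mL^{-3}$, and each element lies in at most $C_m$ of them. Therefore $\sum_Ka_K(v)\le C_mML^{-3}$. ∎

Part (i) includes the Bernardi–Raugel element. Part (ii) includes the symmetric weak gradient with any fixed-stencil stabilization that vanishes on rigid motions and is locally bounded by the gradient.

## 3 Error analysis: Arbitrary meshes

In this section we prove the main estimate, with no further assumption on the mesh or the degree. We consider a weak solution of (1.1)–(1.3) with $u^n,p^n\in H^1$ and $p\in L^1(0,T;H^1)$. We assume that the momentum equation holds at each $t_n$ and that the data in (2.5) are square integrable.

The mechanical approximation error is the seminorm

$$
\mathcal D(u,p)=\sqrt2\min_{y\in Y_h}\|\nabla(u-y)\|_++\min_{\tau\in\Sigma_h(\sigma)}\|\sigma-\tau\|_-+\sqrt d\,\|\xi-\pi\xi\|_-,\tag{3.1}
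$$

with $\sigma$ and $\xi$ given by (1.2). The flux approximation error is

$$
\rho_n=\min_\psi\|\kappa\nabla p^n-\psi\|_{1/\kappa},\tag{3.2}
$$

where $\psi\in RT_k\cap H(\operatorname{div})$ satisfies $\nabla\cdot\psi=\pi\nabla\cdot(\kappa\nabla\bar p^n)$ and $\psi\cdot\mathbf n=\pi\bar p_N^n$ on $\Gamma_{pN}$. Because the constraints involve the time average, $\rho_n$ also contains the time discretization error.

We use the Hilbert space of triples (matrix field, matrix field, scalar field) with weights $(2\mu,2\mu,\lambda)$ and norm $\|\cdot\|_{\mathbb H}$. Put

$$
\Lambda V=(E(V),Z(V),\nabla_w\cdot v),\qquad X=(\varepsilon(u),0,\pi\nabla\cdot u).
$$

Then $a_\lambda(U,V)=(\Lambda U,\Lambda V)_{\mathbb H}$.

Given $(u,p)$, form $\ell$ with $f=-\nabla\cdot\sigma$ and $t_N=\sigma\mathbf n$, and let $y$ be the minimizer in (3.1). Define $\tilde U$ and $\Theta$ in $V_h^0\times Y_h$ by

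$$
a_\lambda(\tilde U,V)=\ell(V)+(\alpha\pi p,\nabla_w\cdot v)\quad\forall V,\qquad\Theta=(Q_hu,y)-\tilde U .\tag{3.3}
$$

Both depend linearly on $(u,p)$.

**Lemma 3.1.** *We have $\|X-\Lambda\tilde U\|_{\mathbb H}\le\mathcal D(u,p)$ and $\|\Lambda\Theta\|_{\mathbb H}\le\mathcal D(u,p)$.*

*Proof.* Let $\tau$ be the minimizer in (3.1), and let $\sigma^\pi=2\mu\varepsilon(u)-(\pi\xi)I$. By (2.9) and integration by parts, the last two terms of $\ell(V)$ equal $(\tau,Z(V))$. The first two equal $(\sigma,\nabla z)$. This is also $(\sigma^\pi,\nabla z)$, because $\nabla\cdot z$ has degree $k$. Hence

$$
\ell(V)=(\sigma^\pi,\nabla_wv)-(\sigma^\pi-\tau,Z(V)).
$$

Since $\nabla_wv-E(V)$ is skew,

$$
(\sigma^\pi,\nabla_wv)=(2\mu\varepsilon(u),E(V))-(\pi\xi,\nabla_w\cdot v)=(X,\Lambda V)_{\mathbb H}-(\alpha\pi p,\nabla_w\cdot v).
$$

Combining these identities with (3.3) gives

$$
(X-\Lambda\tilde U,\Lambda V)_{\mathbb H}=(\sigma^\pi-\tau,Z(V)).
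$$

The right side involves only $Z(V)$, which is a component of $\Lambda V$. If $P$ is the orthogonal projection onto the range of $\Lambda$, it follows that

$$
\|P(X-\Lambda\tilde U)\|_{\mathbb H}\le\|\sigma^\pi-\tau\|_-\le\|\sigma-\tau\|_-+\sqrt d\,\|\xi-\pi\xi\|_- .\tag{3.4}
$$

Next let $F=\nabla(u-y)$. The rows of $\nabla y$ lie in $RT_k$, so (2.2) gives

$$
J:=\Lambda(Q_hu,y)-X=(\Pi F-\operatorname{sym}F,\ \Pi F,\ 0).
$$

Both $\Pi$ and $\operatorname{sym}$ are orthogonal projections for the weight $2\mu$. The difference of two orthogonal projections has norm at most one. Thus $\|J\|_{\mathbb H}\le\sqrt2\|F\|_+$. Both claims now follow from (3.4) and

$$
X-\Lambda\tilde U=P(X-\Lambda\tilde U)-(I-P)J,\qquad \Lambda\Theta=P(X-\Lambda\tilde U)+PJ .\qquad∎
$$

**Lemma 3.2.** *Let $e^n=\tilde U^n-U_h^n$ and $x_n^2=a_\lambda(e^n,e^n)+\|\pi p^n-p_h^{\circ,n}\|_{c_0}^2$. Let $\theta_j$ be the $a_\lambda$-norm of $\Theta^j-\Theta^{j-1}$. Then*

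$$
\Big(x_n^2+\sum_{j=1}^n\Delta t_j\|\nabla p^j-\nabla_wp_h^j\|_\kappa^2\Big)^{1/2}\le2\sum_{j=1}^n\theta_j+\Big(\sum_{j=1}^n\Delta t_j\rho_j^2\Big)^{1/2}.\tag{3.5}
$$

*Proof.* Write $r^j=Q_hp^j-p_h^j$, and let $\delta$ denote the backward difference in time. Subtracting the first equation of (2.5) from (3.3) gives

$$
a_\lambda(e^j,V)=(\alpha r^{\circ,j},\nabla_w\cdot v)\qquad\forall V.\tag{3.6}
$$

Let $m^j=\alpha\nabla\cdot u^j+c_0p^j$, and let $\psi$ attain $\rho_j$. Integrate the mass balance over the $j$th step and use (2.1). This shows that the second equation of (2.5) also holds with $m^j-m^{j-1}$ and $\psi$ in place of $m_h^j-m_h^{j-1}$ and $\phi_h:=\kappa\nabla_wp_h^j$. Hence

$$
(\delta(\pi m^j-m_h^j),q^\circ)+\Delta t_j(\psi-\phi_h,\nabla_wq)=0 .
$$

The WG component of $e^j+\Theta^j$ is $Q_hu^j-u_h^j$, and

$$
\pi m^j-m_h^j=\alpha\nabla_w\cdot(Q_hu^j-u_h^j)+c_0r^{\circ,j}.
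$$

Take $q=r^j$, and apply (3.6) with $V=\delta e^j+\delta\Theta^j$. We obtain

$$
a_\lambda(e^j,\delta e^j+\delta\Theta^j)+(c_0\delta r^{\circ,j},r^{\circ,j})+\Delta t_j(\psi-\phi_h,\nabla_wr^j)=0 .
$$

Put $\phi=\kappa\nabla p^j$. Since $\psi-\phi_h\in RT_k$, (2.2) gives

$$
(\psi-\phi_h,\nabla_wr^j)=(\kappa^{-1}(\psi-\phi_h),\phi-\phi_h)\ge\tfrac12\|\phi-\phi_h\|_{1/\kappa}^2-\tfrac12\rho_j^2 .
$$

Consequently,

$$
x_j^2-x_{j-1}^2+\Delta t_j\|\nabla p^j-\nabla_wp_h^j\|_\kappa^2\le2x_j\theta_j+\Delta t_j\rho_j^2 .
$$

Our initial values give $x_0=0$. Let $Y$ be the largest value of the left side of (3.5) over the indices up to $n$. Summation yields $Y^2\le2Y\sum_j\theta_j+\sum_j\Delta t_j\rho_j^2$, which implies (3.5). ∎

**Proposition 3.1 (main result).** *Let the coefficients be constant on each element of a conforming simplicial mesh, and let $k\ge0$ and the time steps be arbitrary. Define*

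$$
\begin{aligned}
\mathcal M_n^2&=\|\varepsilon(u^n)-E(U_h^n)\|_+^2+\|Z(U_h^n)\|_+^2+\|\pi\nabla\cdot u^n-\nabla_w\cdot u_h^n\|_\lambda^2,\\
\mathcal E_n^2&=\mathcal M_n^2+\|\pi p^n-p_h^{\circ,n}\|_{c_0}^2+\sum_{j=1}^n\Delta t_j\|\nabla p^j-\nabla_wp_h^j\|_\kappa^2 .
\end{aligned}
$$

*Then, in both boundary scenarios,*

$$
\mathcal E_n\le\mathcal D(u^n,p^n)+2\sum_{j=1}^n\mathcal D(u^j-u^{j-1},p^j-p^{j-1})+\Big(\sum_{j=1}^n\Delta t_j\rho_j^2\Big)^{1/2}.\tag{3.7}
$$

*For linear elasticity, that is, for $\alpha=0$, we have $\mathcal M_n\le\mathcal D(u^n,p^n)$.*

*Proof.* We have $\mathcal M_n=\|X^n-\Lambda U_h^n\|_{\mathbb H}$. So $\mathcal E_n$ is at most $\|X^n-\Lambda\tilde U^n\|_{\mathbb H}$ plus the left side of (3.5). Apply Lemma 3.1 to $(u^n,p^n)$ and, by linearity, to each increment. If $\alpha=0$, then $U_h^n=\tilde U^n$. ∎

The proof uses no Korn, inf-sup, Poincaré, trace, inverse or Gronwall inequality. This is why the domain and the coefficient jumps do not affect the constants.

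To obtain rates, let $d=2$ or $3$ and fix $k$. Suppose that all angles, including dihedral angles, are bounded away from $180^\circ$. Then the Lagrange interpolant of degree $k+1$ and the Raviart–Thomas interpolant satisfy

$$
|v-Iv|_{W^{1,\infty}(K)}\le Ch_K^{k+1}|v|_{W^{k+2,\infty}(K)},\qquad\|\tau-I\tau\|_{L^2(K)}\le Ch_K^{k+1}|\tau|_{H^{k+1}(K)},
$$

with $C$ independent of the aspect ratio [20, 21, 22]. These interpolants are admissible in (3.1) and (3.2). Moreover, the sum of increments in (3.7) is at most $\int_0^T\mathcal D(\partial_tu,\partial_tp)\,dt$, and

$$
\sum_j\Delta t_j\|\nabla(p^j-\bar p^j)\|_\kappa^2\le\max_j\Delta t_j^2\int_0^T\|\nabla\partial_tp\|_\kappa^2\,dt .
$$

Thus $\mathcal E_n=O(h^{k+1}+\max_j\Delta t_j)$ for solutions that are smooth in time and piecewise smooth in space, where $h$ is the largest element diameter. The parameter $\lambda$ enters only through norms of $\xi$. In this sense the scheme is locking-free.

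The continuous constants (2.6) appear when we pass to other norms.

**Proposition 3.2.** *At each time level, with the index omitted,*

$$
\begin{gathered}
\|\nabla(u-y_h)\|_+\le\sqrt2C_K\mathcal M,\qquad \beta|\xi-\xi_h|_*\le\sqrt2\mathcal M+\mathcal D(u,p),\\
\|\sigma-\sigma_h\|_-\le\sqrt2\mathcal M+\sqrt d\,\|\xi-\xi_h\|_- .
\end{gathered}\tag{3.8}
$$

*If $\alpha=0$, the computable quantity $\eta=\|Z(U_h)\|_+$ satisfies*

$$
\eta\le\|\nabla u-\nabla_wu_h\|_++\|\nabla(u-y_h)\|_++|\xi-\xi_h|_*\le C(\eta+\operatorname{osc}).\tag{3.9}
$$

*Here $C$ depends only on $d$, $C_K$ and $\beta$, and*

$$
\operatorname{osc}=\sup_{\phi\in H^1_D}\frac{(f-\pi f,\phi)+(t_N-\pi t_N,\phi)_{\Gamma_{uN}}}{\|\nabla\phi\|_+}.
$$

*Proof.* Abbreviate $E=E(U_h)$ and $Z=Z(U_h)$, and set $e=u-y_h$ and $\chi=\xi-\xi_h$. We have

$$
\varepsilon(e)=\varepsilon(u)-E+Z,\qquad\sigma-\sigma_h=2\mu(\varepsilon(u)-E-Z)-\chi I .
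$$

These give the first and third bounds in (3.8). For $\tau\in\Sigma_h(\sigma)$ and $\phi\in H^1_D$, Lemma 2.2 gives $(\sigma_h-\tau,\nabla\phi)=0$. Hence

$$
(\chi,\nabla\cdot\phi)=(2\mu(\varepsilon(u)-E-Z),\nabla\phi)-(\sigma-\tau,\nabla\phi),
$$

and (2.6) gives the second bound.

The left inequality in (3.9) is the triangle inequality. For the right one, note that when $\alpha=0$,

$$
(2\mu\varepsilon(e),\varepsilon(\phi))-(\chi,\nabla\cdot\phi)=(\sigma-\sigma_h+4\mu Z,\nabla\phi),\qquad\nabla\cdot e+\chi/\lambda=\pi\operatorname{tr}Z .
$$

The right side of the first identity is at most $R\|\nabla\phi\|_+$ in modulus, where $R=2\eta+\operatorname{osc}$. With $x=\|\varepsilon(e)\|_+$, this gives $\beta|\chi|_*\le x+R$. In the pure DBC scenario $\pi\operatorname{tr}Z$ has zero integral. So in both scenarios the choice $\phi=e$ gives

$$
x^2\le C_KRx+\sqrt d\,\eta\,|\chi|_*\le C_KRx+\sqrt d\,\beta^{-1}\eta(x+R).
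$$

Thus $x\le CR$. Korn's inequality and $\nabla u-\nabla_wu_h=\nabla e-Z$ complete the proof. ∎

For elasticity in the mixed BC scenario, the triple $(y_h,\sigma_h,\xi_h)$ is therefore quasi-optimal in exactly the three quantities that make up (3.1). Also, the stabilization term is a two-sided error estimator, up to data oscillation, on every mesh and for every degree.

## 4 Error analysis: Boundary correction on quasi-uniform meshes

In this section we return to the setting of [1, 2] and show that the companion is then needed only on $\Gamma_{uN}$, where it can be computed locally.

We assume that $d\in\{2,3\}$, $k=0$, $\mu$ is constant, and the meshes are shape-regular and quasi-uniform. We also assume that $\Gamma_{uN}$ is a fixed finite union of flat connected Lipschitz pieces $\Gamma_i$, each a union of facets. Constants may now depend on this geometry and on the mesh regularity, but not on $h$, the time steps or the coefficients.

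For $v\in V_h^0$ let $v_c$ be the piecewise affine field with facet means $v^\partial$. Its gradient is the elementwise mean of $\nabla_wv$. Define $Av\in Y_h$ by averaging the values of $v_c$ at each vertex outside $\overline\Gamma_{uD}$. The standard averaging estimates [10, 23] give

$$
\begin{aligned}
\|\nabla Av\|+h^{-1}\|v_c-Av\|&\le C\|\nabla_wv\|,\\
\|\nabla(u-AQ_hu)\|+h^{-1}\|u-AQ_hu\|&\le Ch|u|_{H^2}\qquad(u\in H^2\cap H^1_D).
\end{aligned}\tag{4.1}
$$

Put $T(y)=\nabla y^T-(\nabla\cdot y)I$. On a facet,

$$
T(y)\mathbf n=\nabla_\Gamma(y\cdot\mathbf n)-(\nabla_\Gamma\cdot y)\mathbf n,
$$

which contains only tangential derivatives. So for $y\in Y_h$ the piecewise constant field $T(y)$ has continuous normal components and zero divergence. The natural boundary condition of the Laplacian form differs from the traction by $\mu T(u)\mathbf n$. Without a correction, that form therefore discretizes a different boundary value problem.

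Define

$$
\begin{aligned}
a^\partial(u,v)={}&(\nabla_wu,\nabla_wv)+(\nabla_w\cdot u,\nabla_w\cdot v)+\gamma\,j(u,v)\\
&+(T(Au)\mathbf n,v^\partial)_{\Gamma_{uN}}+(T(Av)\mathbf n,u^\partial)_{\Gamma_{uN}}-(T(Au)\mathbf n,Av)_{\Gamma_{uN}},
\end{aligned}\tag{4.2}
$$

where $j$ is the symmetric form with

$$
j(v,v)=h^{-1}\|v^\partial-\pi Av\|_{L^2(\Gamma_{uN})}^2+h^d\sum_{e\sim e'}\big|\nabla_\Gamma Av|_e-\nabla_\Gamma Av|_{e'}\big|^2 .
$$

The sum runs over pairs of facets in the same $\Gamma_i$ that share a $(d-2)$-dimensional face. The corrected scheme replaces the first equation of (2.5), also for $n=0$, by

$$
\mu a^\partial(u_h^n,v)+(\lambda\nabla_w\cdot u_h^n-\alpha p_h^{\circ,n},\nabla_w\cdot v)=(f^n,v^\circ)+(t_N^n,v^\partial)_{\Gamma_{uN}} .\tag{4.3}
$$

It has the unknowns of [2]. Its matrix differs from that of [2] only in entries belonging to elements that touch $\overline\Gamma_{uN}$.

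Let $y\in Y_h$ be *any* field equal to $Av$ on $\partial\Omega$, and let $Z=\nabla_wv-\nabla y$. By (2.1) and integration by parts, the last three terms of $a^\partial(v,v)$ equal $2(T(y),\nabla_wv)-(T(y),\nabla y)$. The same computation shows that $a^\partial$ is symmetric. Using $\nabla y+(\nabla\cdot y)I+T(y)=2\varepsilon(y)$, we find

$$
a^\partial(v,v)=2\|\varepsilon(y)\|^2+4(\varepsilon(y),Z)+\|Z\|^2+\|\pi\operatorname{tr}Z\|^2+\gamma j(v,v).\tag{4.4}
$$

The cross term is too large for the Cauchy–Schwarz inequality. We shall make it small by choosing $y$ close to elastic equilibrium. This requires some smoothness of the boundary values, which the penalty provides.

**Lemma 4.1.** *Let $0<\vartheta<1/2$ and $\delta>0$. There are $h_\delta$ and $C_\delta$ such that, for $h\le h_\delta$, $v\in V_h^0$ and $g=Av|_{\partial\Omega}$,*

$$
h^\vartheta\|g\|_{H^{1/2+\vartheta}(\partial\Omega)}\le\delta\|g\|_{H^{1/2}(\partial\Omega)}+C_\delta\,j(v,v)^{1/2}.
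$$

*Proof.* Let $M\ge1$ and $Mh\le1$. For a facet $e\subset\Gamma_i$, let $G_e=\nabla_\Gamma g|_e$. Let $P_e$ be the part of $\Gamma_i$ within distance $Mh$ of the center of $e$.

Two points $x,x'\in P_e$ are joined in $\Gamma_i$ by a path of length at most $C|x-x'|$. Each facet on that path is linked to $e$ by a chain of at most $C_M$ adjacent facets. Let $j_e$ collect the terms of the second sum in $j(v,v)$ that lie within distance $CMh$ of $e$. Then

$$
|g(x)-g(x')-G_e(x-x')|\le C_M|x-x'|\,h^{-d/2}j_e^{1/2}.
$$

Square this, divide by $|x-x'|^d$, and integrate over $P_e\times P_e$. Since $P_e$ contains a $(d-1)$-dimensional ball of radius $cMh$, we obtain

$$
(Mh)^d|G_e|^2\le C|g|_{H^{1/2}(P_e)}^2+C_Mj_e .
$$

Each point lies in at most $CM^{d-1}$ of the sets $P_e$, and $g=0$ on $\Gamma_{uD}$. Summing over $e$ and using $h\le1/M$ for the $L^2$ term gives

$$
h\|g\|_{H^1(\partial\Omega)}^2\le CM^{-1}\|g\|_{H^{1/2}(\partial\Omega)}^2+C_Mj(v,v).
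$$

By interpolation and Young's inequality,

$$
h^\vartheta\|g\|_{H^{1/2+\vartheta}}\le C\|g\|_{H^{1/2}}^{1-2\vartheta}\big(h^{1/2}\|g\|_{H^1}\big)^{2\vartheta}\le\tfrac\delta2\|g\|_{H^{1/2}}+C'_\delta h^{1/2}\|g\|_{H^1}.
$$

Now choose $M$ large enough and put $h_\delta=1/M$. ∎

**Proposition 4.1.** *Under the assumptions of this section there are $h_0,\gamma_0>0$ such that, for $h\le h_0$ and $\gamma\ge\gamma_0$,*

$$
c\|\nabla_wv\|^2\le a^\partial(v,v)\le C(1+\gamma)\|\nabla_wv\|^2\qquad\forall v\in V_h^0 .\tag{4.5}
$$

*Let $\mathcal R(u,p)=\mu^{1/2}|u|_{H^2}+\mu^{-1/2}|\xi|_{H^1}$, and suppose that it is finite at each time level. Then the corrected scheme satisfies*

$$
\begin{aligned}
&\|\nabla u^n-\nabla_wu_h^n\|_++\|\pi p^n-p_h^{\circ,n}\|_{c_0}+\Big(\sum_{i=1}^n\Delta t_i\|\nabla p^i-\nabla_wp_h^i\|_\kappa^2\Big)^{1/2}\\
&\quad\le C_\gamma h\Big(\mathcal R(u^n,p^n)+\sum_{i=1}^n\mathcal R(u^i-u^{i-1},p^i-p^{i-1})\Big)+C\Big(\sum_{i=1}^n\Delta t_i\rho_i^2\Big)^{1/2}.
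\end{aligned}\tag{4.6}
$$

*Proof.* The upper bound in (4.5) follows from (4.4) with $y=Av$, together with (4.1) and the discrete trace inequality.

For the lower bound, let $g=Av|_{\partial\Omega}$ and $j=j(v,v)$. Let $\tilde y$ solve $\nabla\cdot\varepsilon(\tilde y)=0$ in $\Omega$ with $\tilde y=g$ on $\partial\Omega$. There is $\vartheta\in(0,1/2)$, depending only on $\Omega$, such that

$$
\|\tilde y\|_{H^{1+\vartheta}(\Omega)}\le C\|g\|_{H^{1/2+\vartheta}(\partial\Omega)} .
$$

Indeed, $\nabla\cdot\varepsilon$ is bounded from $H_0^{1+\vartheta}$ to $H^{\vartheta-1}$ for $|\vartheta|<1/2$, and it is invertible for $\vartheta=0$. Šneĭberg's theorem [24] states that invertibility at an interior point of a complex interpolation scale persists at nearby points. The estimate follows after lifting $g$ to $H^{1+\vartheta}(\Omega)$.

Let $y$ be the Scott–Zhang interpolant of $\tilde y$ [25], so that $y=g$ on $\partial\Omega$. Let $\tau$ be the commuting Raviart–Thomas quasi-interpolant of $\varepsilon(\tilde y)$ [23], so that $\nabla\cdot\tau=0$. These operators satisfy

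$$
\|\nabla(\tilde y-y)\|+\|\varepsilon(\tilde y)-\tau\|\le Ch^\vartheta\|\tilde y\|_{H^{1+\vartheta}} .
$$

Since $\|g\|_{H^{1/2}}\le C\|\nabla y\|$, Lemma 4.1 gives

$$
\|\varepsilon(y)-\tau\|\le C\delta\|\nabla y\|+C_\delta j^{1/2}.
$$

By (2.1) and the discrete trace inequality,

$$
|(\tau,Z)|=|(\tau\mathbf n,v^\partial-\pi g)_{\Gamma_{uN}}|\le C\|\tau\|\,j^{1/2}.
$$

Together these give

$$
4|(\varepsilon(y),Z)|\le C\delta\|\nabla y\|\|Z\|+C_\delta j^{1/2}\big(\|\nabla y\|+\|Z\|+j^{1/2}\big).
$$

Insert this in (4.4) and apply Korn's inequality to $y$. Choosing first $\delta$ small and then $\gamma_0$ large, we get $a^\partial(v,v)\ge c(\|\nabla y\|^2+\|Z\|^2)$. This proves (4.5).

For the error estimate take $y=AQ_hu$ and $Z=\Pi\nabla(u-y)$. For a test function $v$ take $y'=Av$ and $Z'=\nabla_wv-\nabla y'$. Polarizing (4.4) gives

$$
a^\partial(Q_hu,v)=(2\varepsilon(y),\nabla_wv)+(Z,2\varepsilon(y')+Z')+(\pi\operatorname{tr}Z,\pi\operatorname{tr}Z')+\gamma j(Q_hu,v).
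$$

By (4.1), the trace inequality, and Poincaré's inequality for $\nabla u$ on vertex patches, $j(Q_hu,Q_hu)\le Ch^2|u|_{H^2}^2$. Hence

$$
|a^\partial(Q_hu,v)-(2\varepsilon(u),\nabla_wv)|\le C_\gamma h|u|_{H^2}\|\nabla_wv\| .
$$

Let $I\sigma\in\Sigma_h(\sigma)$ be the Raviart–Thomas interpolant, and let $\sigma^\pi$ be as in Lemma 3.1. By (2.9),

$$
(2\mu\varepsilon(u),\nabla_wv)-(\pi\xi,\nabla_w\cdot v)-(f,v^\circ)-(t_N,v^\partial)_{\Gamma_{uN}}=(\sigma^\pi-I\sigma,\nabla_wv),
$$

and $\|\sigma^\pi-I\sigma\|\le Ch\mu^{1/2}\mathcal R(u,p)$.

Let $\tilde u$ solve (4.3) with $\pi p$ in place of $p_h^\circ$. The last two estimates and (4.5) bound $\Theta=Q_hu-\tilde u$ by $C_\gamma h\mathcal R(u,p)$, in the norm of the inner product $\mu a^\partial(u,v)+(\lambda\nabla_w\cdot u,\nabla_w\cdot v)$.

The proof of Lemma 3.2 used only (3.6), the fact that $a_\lambda$ is an inner product, and the fact that the WG component of $\tilde U+\Theta$ is $Q_hu$. It therefore applies with the present inner product. Now (4.6) follows from (3.5), (4.5) and $\|\nabla u-\Pi\nabla u\|\le Ch|u|_{H^2}$. ∎

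For smooth solutions the right side of (4.6) is $O(h+\max_i\Delta t_i)$. So the answer to the question in [1] is affirmative once the boundary term is included, and no penalty on interior facets is needed.

## 5 Convergence analysis of MINRES and GMRES with block preconditioning

In this section we consider one time step of (2.5), again on an arbitrary mesh and for any degree. As in [1, 13], we introduce a third field, here the total pressure $\xi_h$. The system matrix becomes

$$
\mathcal A=\begin{bmatrix}A_1&B^T\\B&-G\end{bmatrix},
$$

acting on $U_h$ and $(\xi_h,p_h)$. The block $A_1$ represents $a$, the block $B$ represents $-(\nabla_w\cdot v,\zeta)$, and $G$ is the positive definite matrix of

$$
\|\zeta-\alpha q^\circ\|_{1/\lambda}^2+\|q^\circ\|_{c_0}^2+\Delta t_n\|\nabla_wq\|_\kappa^2 .
$$

The Schur complement is $S=G+BA_1^{-1}B^T$. Let $\hat S$ be $G$ plus the matrix of $|\zeta|_*^2$, and let $\hat A$ be the matrix of the form $N$ in Lemma 2.1. We use the preconditioners

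$$
\mathcal P_d=\begin{bmatrix}\hat A&0\\0&\hat S\end{bmatrix},\qquad\mathcal P_t=\begin{bmatrix}A_1&0\\B&-\hat S\end{bmatrix},
$$

with all blocks inverted exactly.

The matrix $\hat A$ consists of scalar Laplacians. In the mixed BC scenario, $\zeta$ is eliminated from $\hat S$ element by element. What remains is one scalar WG diffusion problem with the fixed-stress reaction coefficient $c_0+\alpha^2/(\lambda+2\mu)$. The pure DBC scenario adds a rank-one update.

**Lemma 5.1.** *Let $s_0=\min\{1,\beta^2/2\}$. Then $s_0\hat S\le S\le d\,\hat S$. The ratio of the largest to the smallest eigenvalue modulus of $\mathcal P_d^{-1}\mathcal A$ is at most*

$$
\varkappa=3\max\{4,d\}\max\{8C_K^2,\,2\beta^{-2}\}.
$$

*Proof.* The first claim follows from (2.8). Let $\mathcal P_0=\operatorname{diag}(A_1,S)$, and let $t\ne1$ be an eigenvalue of $\mathcal P_0^{-1}\mathcal A$. Let $x$ be the second block of an eigenvector. Eliminating the first block gives

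$$
t^2-bt-1=0,\qquad b=\frac{x^TBA_1^{-1}B^Tx}{x^TSx}\in[0,1].
$$

So all eigenvalue moduli lie in $[(\sqrt5-1)/2,(\sqrt5+1)/2]$, and their ratio is less than 3. By (2.7) and the first claim,

$$
\min\{(8C_K^2)^{-1},\beta^2/2\}\,\mathcal P_d\le\mathcal P_0\le\max\{4,d\}\,\mathcal P_d .
$$

Passing from $\mathcal P_0$ to $\mathcal P_d$ multiplies the ratio by at most the quotient of these two constants. ∎

**Proposition 5.1.** *The residuals of MINRES with preconditioner $\mathcal P_d$ satisfy*

$$
\|r_{2i}\|_{\mathcal P_d^{-1}}\le2\Big(\frac{\varkappa-1}{\varkappa+1}\Big)^i\|r_0\|_{\mathcal P_d^{-1}} .
$$

*The residuals of GMRES applied to $\mathcal P_t^{-1}\mathcal A$, in the inner product given by $\operatorname{diag}(A_1,\hat S)$, satisfy*

$$
\|r_i\|\le2d\Big(\frac{\sqrt{d/s_0}-1}{\sqrt{d/s_0}+1}\Big)^{i-1}\|r_0\| .
$$

*Proof.* The first bound follows from Lemma 5.1 by applying a Chebyshev polynomial to the square of $\mathcal P_d^{-1}\mathcal A$ [26]. For the second, write

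$$
\mathcal P_t^{-1}\mathcal A=\begin{bmatrix}I&F\\0&H\end{bmatrix},\qquad F=A_1^{-1}B^T,\quad H=\hat S^{-1}S .
$$

For any polynomial $\varphi$,

$$
(I-\mathcal P_t^{-1}\mathcal A)\,\varphi(\mathcal P_t^{-1}\mathcal A)=\begin{bmatrix}0&-F\varphi(H)\\0&(I-H)\varphi(H)\end{bmatrix}.
$$

In the stated inner product, $H$ is self-adjoint with spectrum in $[s_0,d]$, and $\|F\|^2\le d$. The last matrix therefore has norm at most $d\|\varphi(H)\|$. Take $\varphi$ to be the Chebyshev polynomial of degree $i-1$ for $[s_0,d]$, normalized by $\varphi(0)=1$. ∎

Both rates are independent of the mesh, of $k$ and $\Delta t_n$, and of the values and jumps of $\lambda$, $\alpha$, $c_0$ and $\kappa$.

The same proof applies to the corrected scheme (4.3), with $\hat A$ the WG Laplacian. Indeed, (4.5) and (2.2) give the analogues of (2.7) and (2.8). The constants then also depend on $\gamma$ and on the geometry and mesh regularity assumed in Section 4.

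## 6 Conclusions

Coupling the WG displacement to a continuous companion gives Korn's inequality and the inf-sup condition on every simplicial mesh and for every degree. The consistency error acts only on the difference between the two displacement gradients. This leads to the bound (3.7), whose constants are independent of the mesh, the domain and all elementwise constant coefficients. For constant shear modulus and fine quasi-uniform meshes, a penalized term on the traction boundary suffices, so the lowest-order WG scheme extends to mixed boundary conditions with its unknowns unchanged.

Three limitations remain. The best approximation errors in (3.7) need not be small on meshes with angles close to $180^\circ$. The solver bounds and Proposition 3.2 depend on the contrast in $\mu$ through the continuous constants (2.6). The thresholds $h_0$ and $\gamma_0$ in Section 4 are not explicit. We have not carried out numerical experiments.
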